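\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\tr}[1]{\operatorname{tr}\{#1\}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\DZ}{\mathrm{D}Z}
\newcommand{\gen}{\mathscr{G}}

\title{Detailed balance in the 1D multichannel Dirac equation with random mass at imaginary energy:\\ a short derivation of the matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grabsch and Texier found that, at imaginary energy, the Riccati matrix of the $N$-channel Dirac equation with a white noise mass has a matrix generalised inverse Gaussian stationary law. In their model one positive matrix $G$ fixes both the covariance of the mass and its mean $\mu G$. We give a short proof of this result. The drift of the Riccati equation is absorbed into the mass, after which four first order identities show that the probability current vanishes. The argument is the same for every $G$ and for real, complex and quaternionic matrices; the last case had been assumed. We also prove that this law is the only stationary one on positive matrices, and that it is reached from both chiral boundary conditions.
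\end{abstract}

Exact results on multichannel disordered wires usually rest on isotropy among the channels, which reduces a matrix diffusion to a diffusion of eigenvalues \cite{Bee97,BroMudSimAlt98,TitBroFurMud01}. An exception was discovered by Grabsch and Texier \cite{GraTex16} in the Dirac equation with a random $N\times N$ mass. Their main result, which extends the one-channel formula of Ref.~\cite{BouComGeoLeD90}, is that the Riccati matrix at energy $\varepsilon=\mathrm{i}k$ has the stationary density
\begin{equation}
  \label{eq:f}
  f(Z)=\mathcal{C}_{N,\beta}^{-1}\,(\det Z)^{-\mu-\kappa}
  \exp\Big[-\frac12\tr{G^{-1}(Z+k^2Z^{-1})}\Big],
  \qquad \kappa=1+\frac{\beta(N-1)}2,
\end{equation}
on the cone $Z>0$ of positive definite Hermitian matrices. Here $\beta$ is the Dyson index, and the matrix $G>0$ describing the disorder need not be a multiple of the identity. Their analysis of the density of states and of the topological phase transitions starts from this formula. To establish it they expand the Fokker-Planck operator in matrix entries, once for $\beta=1$ and once for $\beta=2$, and apply this second order operator to \eqref{eq:f}. They describe the last computation as lengthy and do not reproduce it. For $\beta=4$ the formula is assumed.

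Several related laws have been derived for rotation invariant noise. Rider and Valk\'o \cite{RidVal16} obtained the inverse Wishart law from a linear matrix equation (see also Ref.~\cite{GraTex20}). Gauti\'e, Bouchaud and Le Doussal \cite{GauBouLeD21} obtained it from a zero flux condition on eigenvalues. Closest to our approach is the work of O'Connell \cite{OCo21}, who studies diffusions of positive matrices through the symmetry of their generators with respect to the invariant measure of the cone. Recently Fyodorov \cite{Fyo26} treated the Schr\"odinger equation with an isotropic potential, where the noise is additive, by means of trace identities valid for all three $\beta$ and a contraction identity. For the Dirac problem with general $G$, the only derivation of \eqref{eq:f} that we know is the original one.\footnote{We have not been able to consult the account in the thesis \cite{Gra18}.}

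The observation behind this letter is that the terms $k^2-Z^2$ of the Riccati equation act as a $Z$-dependent shift of the mass. Drift and noise are then carried by the same linear vector fields, and the classical zero current criterion \cite{Kol37} can be checked for one field at a time. This needs no second derivative of $f$, no It\^o correction and no distinction between symmetry classes.

We first recall the model and state the result. The section on the probability current then replaces the whole Fokker-Planck calculation of Ref.~\cite{GraTex16}. Next we prove uniqueness and convergence, which are taken for granted there, and draw two consequences. Technical points are proved in the supplementary material.

\section*{The model}

Matrices are of size $N\times N$, with real ($\beta=1$), complex ($\beta=2$) or quaternionic ($\beta=4$) entries. We write $\operatorname{tr}$ for the real part of the sum of the diagonal entries, which is cyclic in all three cases. The determinant of a Hermitian matrix is the product of its $N$ real eigenvalues. Densities and divergences refer to the Lebesgue measure $\DZ$ on the real vector space of Hermitian matrices.

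The Hamiltonian is $\mathcal{H}=\mathrm{i}\sigma_2\otimes\mathbf{1}_N\,\partial_x+\sigma_1\otimes M(x)$ on $x>0$. Given $G>0$, define a scalar product on Hermitian matrices by
\begin{equation}
  \label{eq:scalar}
  (H,K)=\frac12\tr{G^{-1}(HK+KH)},
  \qquad\text{so that}\qquad (H,G)=\tr{H}.
\end{equation}
Since $(H,H)=\tr{HG^{-1}H}$, the Gaussian weight of the Hermitian mass in Ref.~\cite{GraTex16} reads $\exp[-\frac12\int\D x\,(M-\mu G,M-\mu G)]$. In other words,
\begin{equation}
  \label{eq:mass}
  M(x)=\mu G+\sum_a\eta_a(x)\,H_a ,
\end{equation}
where $\{H_a\}$ is any orthonormal basis for \eqref{eq:scalar} and the $\eta_a$ are independent standard real white noises. We shall never need this basis explicitly.

\section*{Riccati matrix and stationary distribution}

Let $\varphi$ and $\chi$ be the two $N\times N$ blocks of a matrix solution of $\mathcal{H}\Psi=\varepsilon\Psi$. Put $\psi=-\varepsilon\chi$ and $\varepsilon^2=-k^2$. Then $\partial_x\varphi=M\varphi+\psi$ and $\partial_x\psi=k^2\varphi-M\psi$, so the Riccati matrix $Z=\psi\varphi^{-1}$ and its inverse obey
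\begin{align}
  \label{eq:riccati}
  \partial_xZ&=k^2-Z^2-MZ-ZM ,\\
  \label{eq:inverse}
  \partial_xZ^{-1}&=1-k^2Z^{-2}+MZ^{-1}+Z^{-1}M .
\end{align}
As in Ref.~\cite{GraTex16}, stochastic equations are taken in the Stratonovich sense, so the ordinary chain rule applies. The two chiral boundary conditions $\chi(0)=0$ and $\varphi(0)=0$ mean $Z(0)=0$ and $Z^{-1}(0)=0$ respectively.

\medskip
\noindent\textbf{Theorem.}
{\itshape Let $N\geq1$, $\beta\in\{1,2,4\}$, $G>0$, $\mu\in\mathbb{R}$ and $k>0$, and let the mass be \eqref{eq:mass}.
\begin{enumerate}
\item[(i)] The function \eqref{eq:f} is normalisable. It solves the stationary Fokker-Planck equation of \eqref{eq:riccati}, with zero probability current.
\item[(ii)] It is the unique stationary probability distribution on the cone. Starting from either chiral boundary condition, or from any $Z(0)>0$ independent of the mass, $Z(x)$ almost surely stays in the cone for all $x>0$, and its law converges weakly to \eqref{eq:f} as $x\to\infty$.
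\end{enumerate}}

\section*{Vanishing of the probability current}

We prove (i). For Hermitian $H$, consider the linear vector field
\[
  V_H(Z)=HZ+ZH .
\]
We write $V_Hu$ for the derivative of a function $u$ along it, and $V_a$ for $V_{H_a}$. Introduce the shifted mean mass
\[
  B(Z)=\mu G+\frac12\,(Z-k^2Z^{-1}) ,
\]
with coordinates $b_a(Z)=(H_a,B(Z))$. As $BZ+ZB=Z^2-k^2+\mu(GZ+ZG)$, Eq.~\eqref{eq:riccati} becomes
\begin{equation}
  \label{eq:langevin}
  \partial_xZ=-\sum_a\big[b_a(Z)+\eta_a(x)\big]\,V_a(Z) .
\end{equation}
Its generator is $\gen=\sum_a(\frac12V_a^2-b_aV_a)$. The adjoint of $V_a$ is $p\mapsto-\dv(pV_a)$, so the Fokker-Planck equation is
\begin{equation}
  \label{eq:fpe}
  \partial_xp=\gen^\dagger p=-\dv J,
  \qquad
  J=-\sum_a\Big[\frac12\dv(pV_a)+b_a\,p\Big]V_a .
\end{equation}
We claim that every bracket vanishes for $p=f$.

The divergence of a linear field is its trace. When $H$ is diagonalised, with eigenvalues $h_i$, the map $V_H$ multiplies $Z_{ij}$ by $h_i+h_j$. An off-diagonal entry has $\beta$ real components, hence\footnote{This is the infinitesimal form of the classical invariance of $(\det Z)^{-\kappa}\DZ$ under $Z\mapsto TZT^\dagger$ \cite{FarKor94}.}
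\begin{equation}
  \label{eq:div}
  \dv V_H=2\sum_ih_i+\beta\sum_{i<j}(h_i+h_j)=2\kappa\tr{H}=2\kappa\,(H,G).
\end{equation}
The rules $\D\ln\det Z=\tr{Z^{-1}\D Z}$ and $\D Z^{-1}=-Z^{-1}(\D Z)Z^{-1}$, with $\D Z=HZ+ZH$, give
\begin{equation}
  \label{eq:three}
  \begin{aligned}
  V_H\ln\det Z&=2\,(H,G),\\
  V_H\tr{G^{-1}Z}&=2\,(H,Z),\\
  V_H\tr{G^{-1}Z^{-1}}&=-2\,(H,Z^{-1}).
  \end{aligned}
\end{equation}
Combining \eqref{eq:div} and \eqref{eq:three}, the terms in $\kappa$ cancel and
\begin{equation}
  \label{eq:key}
  \frac{\dv(fV_H)}{f}=\dv V_H+V_H\ln f
  =-\big(H,\,2\mu G+Z-k^2Z^{-1}\big)=-2\,(H,B).
\end{equation}
For $H=H_a$ this is the claim. Thus $J=0$ and $\gen^\dagger f=0$.

For the normalisation, let $\Phi(Z)=\tr{Z+Z^{-1}}$. The eigenvalues of $Z$ lie in $[1/\Phi,\Phi]$, so the weight in \eqref{eq:f} is at most $\Phi^{N|\mu+\kappa|}e^{-c\Phi}$ for some $c>0$. Since $\Phi\geq\|Z\|$, it is integrable, and remains so after multiplication by any power of $\Phi$. This proves (i).

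\section*{Relaxation to equilibrium}

We turn to (ii). Two routine facts are checked in the supplementary material: the solution stays in the cone (Section A), and consequently (i) makes $f$ a stationary law of the process (Section B).

It remains to show that the initial condition is forgotten. That Riccati flows contract the positive cone is a known principle, see in particular Bougerol \cite{Bou93}, and it is used for the same purpose in Ref.~\cite{Fyo26}. Here it can be verified directly. Take two solutions $Z_1,Z_2$ with the same mass, and put
\[
  P=Z_1-Z_2,\qquad Q=Z_2^{-1}-Z_1^{-1},\qquad
  D=\tr{PQ}=\tr{\Lambda+\Lambda^{-1}}-2N\geq0,
\]
where $\Lambda=Z_2^{-1/2}Z_1Z_2^{-1/2}$. By \eqref{eq:riccati} and \eqref{eq:inverse},
\begin{align*}
  \partial_xP&=-(Z_1P+PZ_2)-(MP+PM),\\
  \partial_xQ&=-k^2(Z_1^{-1}Q+QZ_2^{-1})+(MQ+QM).
\end{align*}
The mass drops out of $\partial_xD$ by cyclicity of the trace. Using $P=Z_2QZ_1$ in the other terms,
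\begin{equation}
  \label{eq:contraction}
  \partial_xD=-\sum_{i=1,2}\tr{PZ_i^{-1}P+k^2QZ_iQ}\leq-4kD .
\end{equation}
The inequality is $\tr{A_i^\dagger A_i}\geq0$ for $A_i=Z_i^{-1/2}P-kZ_i^{1/2}Q$.

Therefore $D(x)\leq e^{-4k(x-1)}D(1)$ for $x\geq1$, and $\Lambda\to\mathbf{1}_N$ almost surely. Now draw $Z_2(0)$ from $f$, independently of the mass, so that $Z_2(x)$ has law $f$ for all $x$. Then $Z_1-Z_2=Z_2^{1/2}(\Lambda-\mathbf{1}_N)Z_2^{1/2}$ tends to zero in probability, and the law of $Z_1(x)$ converges to $f$. If $Z_1$ is stationary, its law must therefore be $f$. This proves (ii).

\section*{Characteristic function and topological index}

We add two consequences, valid under the hypotheses of the theorem. Brackets denote averages with respect to \eqref{eq:f}.

The function $f$ and its derivatives decay rapidly at infinity and at the boundary of the cone. Hence $\dv(fV_H)$ has zero integral, and \eqref{eq:key} gives $\mean{B}=0$. Equivalently, $\mean{Z}+\mu G=\frac12\mean{Z+k^2Z^{-1}}$. For $G=\mathrm{diag}(g_1,\ldots,g_N)$, the characteristic function is thus
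\begin{equation}
  \Omega=\tr{\mean{Z}+\mu G}=\sum_i g_i^2\,\frac{\partial\ln\mathcal{C}_{N,\beta}}{\partial g_i}.
\end{equation}
This is the relation from which Ref.~\cite{GraTex16} obtains the density of states by analytic continuation.

Grabsch and Texier express the Witten index through the positions of the eigenvalues $z_1<\cdots<z_N$ of $Z$ relative to $k$. With $\sign0=0$, their expression has the value\footnote{They use the equivalent convention in which both $\mu$ and $k-z_n$ are reversed on the left hand side.}
\begin{equation}
  \label{eq:index}
  \lim_{k\to0}\frac12\sum_{n=1}^N\mean{\sign(k-z_n)}
  =\frac12\sum_{n=1}^N\sign\Big[\mu+\frac\beta2(N+1-2n)\Big].
\end{equation}
The $N$ jumps of the right hand side are their topological phase transitions. They derive \eqref{eq:index} for isotropic disorder and announce it for general $G$. Section C proves it for all $G>0$, using their idea that the eigenvalues split into groups of different scales.

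\section*{Conclusion}

The distribution \eqref{eq:f} follows from the first order identity \eqref{eq:key}, once the Riccati equation is written in the form \eqref{eq:langevin}. The anisotropy is carried by the scalar product \eqref{eq:scalar}, and the symmetry class enters only through the count of real components in \eqref{eq:div}. In particular, the stationarity assumed in Ref.~\cite{GraTex16} for $\beta=4$ holds. The proof also shows the role of taking the mean mass proportional to $G$: in this scalar product $G$ represents the trace, so the mean mass derives from the potential $\mu\ln\det Z$.

We have worked at imaginary energy throughout. We have not revisited the continuation to real energy, the low energy exponent of the density of states, the Lyapunov spectrum, or the interpretation of \eqref{eq:index} as a count of zero modes.

\bigskip
\begin{center}
\textbf{\large Supplementary material}
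\end{center}

\noindent
Sections A and B supply the two facts used in part (ii) of the theorem. Section C proves \eqref{eq:index} and is not needed for the theorem.

\section*{A. Confinement in the cone}

Let $T$ solve the linear equation $\partial_xT=-MT$ with $T(0)=\mathbf{1}_N$. It exists for all $x$ and is invertible, its inverse being the solution of $\partial_xS=SM$, $S(0)=\mathbf{1}_N$. So $R=T^\dagger T$ is continuous and positive definite. The substitution $Z=TYT^\dagger$ turns \eqref{eq:riccati} and \eqref{eq:inverse} into ordinary differential equations for Hermitian matrices,
\[
  \partial_xY=k^2R^{-1}-YRY,
  \qquad
  \partial_xY^{-1}=R-k^2Y^{-1}R^{-1}Y^{-1},
\]
which have unique local solutions. As long as $Y>0$, we have $\partial_xY\leq k^2R^{-1}$ and $\partial_xY^{-1}\leq R$. Thus $Y$ and $Y^{-1}$ stay bounded on bounded intervals, and the solution can neither explode nor leave the cone.

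If $Z(0)=0$, the first equation gives $Y=k^2x\,\mathbf{1}_N+o(x)$. If $Z^{-1}(0)=0$, the second gives $Y^{-1}=x\,\mathbf{1}_N+o(x)$. In both cases the solution enters the cone at once.

\section*{B. From zero current to stationarity}

We use the backward Kolmogorov equation in its standard form \cite{McK69}. For a non-exploding diffusion on an open subset of $\mathbb{R}^d$, whose generator $\gen$ is elliptic with smooth coefficients, and for $h$ smooth with compact support, the function $u_x(Z)=\mathbb{E}[h(Z(x))\,|\,Z(0)=Z]$ is smooth for $x>0$ and solves $\partial_xu=\gen u$. Our diffusion does not explode, by Section A. It is elliptic because $H\mapsto HZ+ZH$ has the positive eigenvalues $z_i+z_j$, so that the $V_a(Z)$ form a basis.

By \eqref{eq:key}, $f\,\gen u=\frac12\sum_a\dv[f\,(V_au)\,V_a]$. Two integrations by parts give $\mean{v\,\gen u}=\mean{u\,\gen v}$ for smooth $u$ and $v$, when $v$ has compact support in the cone. Take $v_n=\theta(\Phi/n)$, with $\theta$ smooth, compactly supported and $\theta(0)=1$. The functions
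\[
  b_a,\qquad V_a\Phi=2\tr{H_a(Z-Z^{-1})},\qquad V_a^2\Phi=4\tr{H_a^2(Z+Z^{-1})}
\]
are all $O(\Phi)$, and $\Phi\geq2$. The chain rule therefore gives $|\gen v_n|\leq C\Phi^2/n$, so
\[
  \big|\partial_x\mean{v_nu_x}\big|=\big|\mean{u_x\,\gen v_n}\big|
  \leq\frac{C}{n}\,\|h\|_\infty\mean{\Phi^2}.
\]
Integrating from $0$ to $x$ and letting $n\to\infty$ yields $\mean{u_x}=\mean{h}$. Hence $f$ is stationary.

\section*{C. The limit $k\to0$}

Put $a_n=\mu+\beta(N+1-2n)/2$, which decreases strictly with $n$. We show that $\mean{\sign(k-z_n)}\to\sign a_n$ for each $n$.

Write $Z=U\,\mathrm{diag}(z_1,\ldots,z_N)\,U^\dagger$ with ordered eigenvalues. The Jacobian is proportional to $\prod_{i<j}(z_j-z_i)^\beta$ \cite{Meh04}. Extracting $z_j^\beta$ from each factor, the density of the eigenvalues given $U$ is proportional to
\[
  w\prod_n z_n^{-a_n-1}\,e^{-c_n(z_n+k^2/z_n)/2},
  \qquad
  w=\prod_{i<j}\Big(1-\frac{z_i}{z_j}\Big)_+^{\beta}\in[0,1],
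\]
on $]0,\infty[^N$. The numbers $c_n=(U^\dagger G^{-1}U)_{nn}$ lie in a fixed compact subset of $]0,\infty[$. Let $\mathbb{E}_0$ be the normalised average without the factor $w$, under which the $z_n$ are independent. It suffices to prove that
\begin{equation}
  \label{eq:ratio}
  \mathbb{E}_0[w\sign(k-z_n)]\,/\,\mathbb{E}_0[w]\longrightarrow\sign a_n
\end{equation}
uniformly in $(c_1,\ldots,c_N)$. By compactness, we may work along a sequence $k\to0$ for which these numbers converge. Under $\mathbb{E}_0$ the variables fall into three groups.
\begin{itemize}
\item If $a_n<0$, then $z_n$ converges in law to a Gamma variable, by dominated convergence.
\item If $a_n>0$, the same holds for $k^2/z_n$.
\item If $a_n=0$, which happens for at most one $n$, then $z_n$ and $k^2/z_n$ have the same law. Both tend to zero in probability, because the total weight diverges while the weight of each half line $[\delta,\infty[$, $\delta>0$, stays bounded.
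\end{itemize}
So $z_i/z_j\to0$ in probability whenever $i<j$ belong to different groups. It follows that $\mathbb{E}_0|w-w_0|\to0$, where $w_0$ keeps only the factors of $w$ with $i$ and $j$ in the same group. These factors depend only on ratios, and the limiting Gamma densities are positive on $]0,\infty[$, so $\mathbb{E}_0[w_0]$ has a positive limit. We may therefore replace $w$ by $w_0$ in \eqref{eq:ratio}.

If $a_n\neq0$, then $\sign(k-z_n)\to\sign a_n$ in probability. If $a_n=0$, this sign has mean zero and is independent of $w_0$. In both cases \eqref{eq:ratio} follows, and averaging over $U$ proves \eqref{eq:index}.

\end{document}
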